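# A Linear-Time Approximation Scheme for Aggregative Single-Leader Multi-Follower Games on Scenario Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A leader sets prices on a scenario tree, heterogeneous followers respond by solving multistage convex programs, and the leader's cost depends on the prices and the mean response. We assume bounded variables and Lipschitz costs, and measure errors per stage in expectation. We give a randomized decomposition method that finds prices and a tie-breaking rule under which every follower is $\varepsilon$-optimal and the leader's cost exceeds the global optimistic minimum by at most $\varepsilon$. Neither monotonicity nor uniqueness of responses is required. For fixed accuracy, Lipschitz constant and dimension per node, the method inspects a bounded number of followers and its work is linear in the number of nodes, whatever the numbers of followers, scenarios and stages. The constant factor is very large, and in general it has to be. If the dimension, the Lipschitz constant and $1/\varepsilon$ may grow polynomially with the number $T$ of stages, then $2^{\Omega(T)}$ followers must be inspected and, under the exponential time hypothesis, the work is doubly exponential in $T$. As an application, we obtain a global approximation scheme for the two-stage stochastic Walrasian problem with fixed numbers of goods and activities, bounded data, and prices bounded away from zero. For that problem, inverse-polynomial accuracy is PPAD-hard already with two goods and one activity.

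**Keywords** Stochastic equilibrium · Decomposition algorithms · Bilevel optimization · Global optimization · Sampling · Tikhonov regularization

## 1 Introduction and motivation

Many market models under uncertainty have the following hierarchical form. A leader posts a price $p_v\in\Pi\subset\mathbb R^n$ at each node $v$ of a scenario tree with $T$ stages and $N$ nodes. Each follower $a$ in a finite set $\mathcal A$ then chooses a plan, with one decision $x_v\in X\subset\mathbb R^n$ per node, by solving the convex problem

$$\min_x\; J_a(x,p):=\frac1T\sum_v\pi_v f_{av}(x_{v^-},x_v,p_v). \tag{1}$$

Here $\pi_v$ is the probability of $v$ and $v^-$ is its parent. The followers have weights $w_a>0$ summing to one, and their mean decision is $\bar x_v=\sum_a w_ax_{av}$. The leader's problem, in optimistic form, is

$$\Phi^*:=\min\Big\{\Phi(p,x):=\frac1T\sum_v\pi_vF_v(p_v,\bar x_v)\;:\;x_a\text{ solves (1) for all }a\Big\}. \tag{2}$$

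When $F_v$ measures excess demand, (2) is the search for a competitive equilibrium.

Borges, Sagastizábal and Solodov [6] studied two-stage problems of this kind, in particular the stochastic Walrasian equilibrium problem (WEP) of [11]. They stress that a direct formulation has size proportional to the product of the numbers of agents, scenarios and goods. Their stated aim is to compute the best possible price efficiently, whether or not it is an equilibrium. Their smoothing decomposes across agents and scenarios, and it converges epigraphically when responses are unique. However, the smoothed problems are nonconvex and are solved only locally. In their stochastic experiment the method stops without clearing the market [6, Table 5].

We ask whether decomposition can solve (2) *globally* at a cost that scales well with both the population and the tree. For fixed accuracy and dimension per node, it can. Let the followers' costs be $L$-Lipschitz, and put

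$$m=(nL/\varepsilon)^{O(\min\{T,\,L/\varepsilon^2\})}. \tag{3}$$

Under Assumption 1 below, our main result (Theorem 4) is a method that inspects $m$ random followers and performs $N\cdot 2^{m^{O(1)}}$ operations. With probability at least $9/10$, it returns prices and a tie-breaking rule under which **every** follower is $\varepsilon$-optimal and the leader pays at most $\Phi^*+\varepsilon$. The number of followers does not enter these bounds, and $m$ is bounded independently of the tree.

The independence from the tree is the main point. There are $nN$ prices, and the data of a follower may vary arbitrarily from node to node, so neither followers nor scenarios can be clustered into a bounded number of types. One would expect a leader with so many prices to overfit any small sample. Theorem 2 shows that this does not happen: the mean regularized response of the sample approximates that of the population *for all price systems at once*.

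The exponential growth of (3) with $T$, and the resulting doubly exponential work, cannot be avoided in general (Theorem 5). For the two-stage WEP we obtain an approximation scheme (Theorem 6), and we show that a fully polynomial one would solve all problems in PPAD (Theorem 7).

Regarding earlier work, recent analyses of smoothing and barrier methods concern stationary points [14, 26, 28]. Among decomposition methods for equilibrium problems, Dantzig–Wolfe schemes have asymptotic guarantees [20], and progressive hedging relies on monotonicity [24]. Global algorithms are known for certain deterministic markets with a fixed number of goods or of agents [12], while general markets with CES utilities are PPAD-hard [8]. The algorithm of [9] for aggregative games is exponential in the dimension of the aggregate, and the bounds of [15] for transferring prices from a sample of buyers grow with the number of goods. In (2), both quantities equal $nN$. We know of no previous global approximation scheme for (2), or for the WEP, in which agents and scenarios are both numerous.

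Our closest methodological predecessors are the sampling schemes for dense constraint satisfaction [3, 5] and for games [19]. In those schemes each participant carries one variable, whereas here there is a decision for every pair of a follower and a node. We also use Maurey's empirical method [23], applied recursively as in sparse sampling [17], and the device of carrying followers' marginal values in the leader's recursion [1, 18].

Section 2 fixes the model and gives two facts on averages of sets. Section 3 develops the method, and Section 4 proves the lower bounds. Section 5 treats the WEP, and Section 6 discusses limitations.

## 2 Background material

Norms are Euclidean unless indicated, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. An $h$-net of a set is a subset that is within distance $h$ of each of its points. Constants in $O(\cdot)$ are absolute, except in Section 5.

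### 2.1 The model and its approximate solutions

The root is at stage 1, all leaves are at stage $T$, and $\pi_v>0$. For a child $u$ of $v$, let $\pi_{u|v}=\pi_u/\pi_v$. We write

$$\langle h_v\rangle:=\frac1T\sum_v\pi_vh_v ,$$

which is an average with total weight one.

**Assumption 1** The sets $X,\Pi\subset\mathbb B$ are balls, boxes or simplices. On $X\times X\times\Pi$, each $f_{av}(z,y,p)$ is convex in $(z,y)$, and is $L$-Lipschitz in $(z,y)$ and in $p$, where $L\ge1$. At the root it does not depend on $z$. Each $F_v$ is 1-Lipschitz on $\Pi\times X$.

The shapes of $X$ and $\Pi$ serve only to make linear optimization easy and to provide $h$-nets with $(O(n/h))^n$ points. We extend $f_{av}(\cdot,\cdot,p)$ to $\mathbb R^{2n}$ by infimal convolution with $L\|\cdot\|$, which preserves the stated properties.

An *operation* is an arithmetic step, an evaluation of $F_v$, the drawing of a follower with law $w$, or the computation of a proximal point of one function $f_{av}(\cdot,\cdot,p)$. The last is a convex subproblem in $2n$ variables, for one follower at one node.

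A plan $x_a$ is *$\eta$-optimal* at $p$ if $J_a(x_a,p)\le\min J_a(\cdot,p)+\eta$. Let $\Phi^*_\eta\le\Phi^*$ be the value of (2) when $\eta$-optimal plans are admitted. An *$\varepsilon$-solution* is a pair $(p,x)$ in which all plans are $\varepsilon$-optimal and $\Phi(p,x)\le\Phi^*+\varepsilon$.

**Remark 1** Some tolerance for the followers is necessary. Take $T=2$, $X=\Pi=[0,1]$, and one equally likely scenario for each vertex of a digraph. The follower of arc $(i,j)$ chooses $z$ at the root, pays $z(2/3-p_i)$ in scenario $i$, and pays $zp_j$ in scenario $j$. Its exact response can be positive only if $p_i-p_j\ge2/3$. Maximizing $\bar z$ over exact responses is therefore the maximum directed cut problem, which is NP-hard at some constant accuracy [13].

### 2.2 Averages of vectors and of sets

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For any collection of $K$ tuples $(y_1,\dots,y_m)\in\mathbb B^m$,

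$$\mathbb E\max\Big\|\frac1m\sum_i\sigma_iy_i\Big\|\le\frac{1+\sqrt{2\ln K}}{\sqrt m}. \tag{4}$$

Indeed, each norm has mean at most $m^{-1/2}$ and, by bounded differences, is sub-Gaussian with variance factor $1/m$; see [7].

The next proposition is a form of Maurey's argument in which the number of sets being averaged does not appear.

**Proposition 1** *Let finitely many sets $C_u\subset[-b,b]^M$ each be covered by $K$ balls of radius $\rho$ in the maximum norm, and let $(\pi_u)$ be a probability vector. For $\gamma>0$, put $r=\lceil2b^2\gamma^{-2}\ln(4M)\rceil$. Then $\sum_u\pi_uC_u$ is covered by at most*

$$K^r\big(1+M\log_2(1+b/\gamma)\big)$$

*balls of radius $\rho+3\gamma$.*

*Proof* Let $E$ be a maximal subset of $\sum_u\pi_uC_u$ with pairwise distances greater than $2\gamma$. Then $|E|\le(1+b/\gamma)^M$. For each $e\in E$, fix a representation $e=\sum_u\pi_ue_u$ with $e_u\in C_u$.

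Call a tuple $(u_1,\dots,u_r)$ good for $e$ if $\|e-\frac1r\sum_je_{u_j}\|_\infty\le\gamma$. By Hoeffding's inequality, a tuple drawn independently from $\pi$ is good for a given $e$ with probability at least $1/2$. Hence, for any subset of $E$, some tuple is good for at least half of it. Repeating this, we find at most $1+\log_2|E|$ tuples such that each $e$ has a good one.

For each of these tuples, form the at most $K^r$ averages of centers of the covers of $C_{u_1},\dots,C_{u_r}$. Every $e\in E$ is within $\gamma+\rho$ of one of them, and $E$ is a $2\gamma$-net. □

We also need to compute such averages. The following uses the merge-and-reduce idea; see [2].

**Proposition 2** *Consider $k$ nonempty lists, each with at most $K$ items $(g,c)\in[-L,L]^M\times\mathbb R$, and positive weights summing to one. A selection takes one item from each list, and its value is their weighted average. For $\tau\in(0,1)$, one can compute in $kK(2ML/\tau)^{O(M)}$ operations a set of selections, with their exact values, that has the following property. Every selection is matched by one in the set whose $c$ is no larger and whose $g$ differs by at most $\tau$ in the maximum norm.*

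*Proof* In round $j=1,2,\dots$, partition $[-L,L]^M$ into cubes of side at most $\tau/(2j^2)$. In each list, keep only an item of least $c$ from each cube. Stop if only one list is left. Otherwise pair the lists, leaving one alone if their number is odd. Replace each pair by the list of all weighted averages of one item from each, and give the new list the sum of the two weights. Pointers record the underlying selections.

Round $j$ moves the overall $g$ of a selection by at most $\tau/(2j^2)$ and does not increase its $c$. These errors sum to less than $\tau$. Round $j$ has $O(k2^{-j})$ lists, each of length at most $(5Lj^2/\tau)^M$ after pruning. The bound on the work follows from $\sum_j2^{-j}j^{4M}\le(2M)^{O(M)}$. □

## 3 Decomposition method induced by sampling the followers

Throughout this section Assumption 1 holds, $\varepsilon\in(0,1/2]$, and

$$\eta=\frac{\varepsilon^2}{100},\quad \delta=\frac\varepsilon4,\quad \mu=\frac\eta{L^2},\quad \ell=\min\{T,\lceil2L/\eta\rceil\},\quad R=\frac{nL}\varepsilon .$$

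Note that $R\ge2$, and that $\ell$ and $1/\mu$ are at most $R^{O(1)}$.

### 3.1 Defining the regularized problems

Cut the tree above the stages $\ell+1,2\ell+1,\dots$. This splits it into *blocks* with at most $\ell$ stages each. At the root of each block, replace $f_{av}(z,y,p)$ by $f_{av}(0,y,p)$. Let $f^\mu_{av}$ be the Moreau envelope of the resulting function with respect to $(z,y)$, with parameter $\mu$. It has the same Lipschitz constants, and it is below that function by at most $\mu L^2/2$. Its gradient is $1/\mu$-Lipschitz and is obtained from one proximal point.

The leader will announce a *signal* $\omega=(p,\lambda)$, in which the vectors $\lambda_v\in\mathbb B$ break ties. Define

$$\phi_{av}(z,y,\omega_v)=f^\mu_{av}(z,y,p_v)+\frac\mu2\|y\|^2+\delta\lambda_v^\top y,\qquad \tilde J_a(x,\omega)=\langle\phi_{av}(x_{v^-},x_v,\omega_v)\rangle .$$

On $X\times X$, the function $\phi_{av}$ is $L$-Lipschitz in $z$ and $2L$-Lipschitz in $y$, and its gradient is $2/\mu$-Lipschitz. The cuts change $J_a$ by at most $\eta/2$. The envelope and the Tikhonov term act in opposite directions, each by at most $\eta/2$. Therefore

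$$|\tilde J_a(x,(p,0))-J_a(x,p)|\le\eta. \tag{5}$$

Let $x_a(\omega)$ be the unique plan minimizing $\tilde J_a(\cdot,\omega)$. A follower can compute it from $\omega$ and its own data. By strong convexity and Jensen's inequality,

$$\tilde J_a(x,\omega)\le\min\tilde J_a(\cdot,\omega)+s\quad\Longrightarrow\quad\langle\|x_v-x_{av}(\omega)\|\rangle\le\sqrt{2s/\mu}. \tag{6}$$

Suppose $\omega'$ is obtained from $\omega$ by moving each $p_v$ and each $\lambda_v$ by at most $h$. Then $\tilde J_a$ changes by at most $2Lh$, so (6) gives

$$\langle\|x_{av}(\omega')-x_{av}(\omega)\|\rangle\le\sqrt{8Lh/\mu}. \tag{7}$$

Let $\Omega$ be a product of $h_0$-nets of $\Pi$ and $\mathbb B$, with $h_0=\mu\varepsilon^2/(800L)$. A *grid signal* has $\omega_v\in\Omega$ for all $v$. Put $\Psi(\omega)=\langle F_v(p_v,\bar x_v(\omega))\rangle$, where $\bar x_v(\omega)=\sum_aw_ax_{av}(\omega)$.

**Proposition 3** *For every signal $\omega=(p,\lambda)$, all the plans $x_a(\omega)$ are $\varepsilon$-optimal at $p$. Moreover, some grid signal satisfies $\Psi(\omega)\le\Phi^*_\eta+\varepsilon/4$.*

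*Proof* The first claim holds because $|\tilde J_a-J_a|\le\eta+\delta\le\varepsilon/2$.

Let $(p,x^*)$ attain $\Phi^*_\eta$, and consider

$$\mathcal L(x,\lambda)=\sum_aw_a\tilde J_a(x_a,(p,0))+\delta\langle\lambda_v^\top(\bar x_v-\bar x^*_v)\rangle .$$

This function is continuous, convex in $x$ and affine in $\lambda$, on compact convex sets. It thus has a saddle point $(x',\lambda')$. Minimality in $x$ gives $x'_a=x_a(p,\lambda')$. The inequality $\max_\lambda\mathcal L(x',\lambda)\le\mathcal L(x^*,\lambda')$, together with (5), gives

$$\delta\langle\|\bar x'_v-\bar x_v^*\|\rangle\le\sum_aw_a\big[\tilde J_a(x_a^*,(p,0))-\tilde J_a(x'_a,(p,0))\big]\le3\eta .$$

Hence $\Psi(p,\lambda')\le\Phi^*_\eta+0.12\varepsilon$. By (7), rounding to the grid adds at most $\varepsilon/10+h_0$. □

### 3.2 A bounded sample represents the population at all prices

Draw $a_1,\dots,a_m$ independently with law $w$. Put $\hat x_v(\omega)=\frac1m\sum_ix_{a_iv}(\omega)$ and $\hat\Psi(\omega)=\langle F_v(p_v,\hat x_v(\omega))\rangle$. In subscripts we abbreviate $a_i$ to $i$.

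**Theorem 2** (Uniform sampling). *There is an absolute constant $c$ such that, for $m=\lceil R^{c\ell}\rceil$,*

$$\mathbb E\,\sup_\omega\,\langle\|\hat x_v(\omega)-\bar x_v(\omega)\|\rangle\le\varepsilon/50,$$

*where the supremum is over all signals.*

*Proof* By symmetrization, it suffices to fix the sample and prove

$$\mathbb E_\sigma\sup_\omega\Big\langle\Big\|\frac1m\sum_i\sigma_ix_{iv}(\omega)\Big\|\Big\rangle\le\frac\varepsilon{100}. \tag{8}$$

We construct approximate responses that take few values at any one node.

Let $\gamma=\mu\varepsilon^2/(10^7\ell)$. Let $\Sigma$ be a $\gamma/(3L)$-net of $X$, and let $\Omega'$ be a product of $\gamma/(3L)$-nets of $\Pi$ and $\mathbb B$. Until the last step, signals take their values in $\Omega'$.

*Value functions.* Subtracting constants from the costs, we may assume $|\phi_{iv}|\le4L$. Within each block, define

$$V_{iv}(z)=\min_{y\in X}\{\phi_{iv}(z,y,\omega_v)+W_{iv}(y)\},\qquad W_{iv}=\sum_u\pi_{u|v}V_{iu},$$

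where $u$ runs over the children of $v$, and $W_{iv}=0$ at the last stage of a block. These functions depend on $\omega$. They are $L$-Lipschitz and bounded by $b=4L\ell$. The expression being minimized is $3L$-Lipschitz in $y$, so restricting $y$ to $\Sigma$ changes the minimum by at most $\gamma$.

Put $M=m|\Sigma|$. Let $\mathcal P_v\subset\mathbb R^M$ be the set of arrays $(V_{iv}(z))_{i\le m,\,z\in\Sigma}$ obtained as $\omega$ varies. Define $\mathcal Q_v$ in the same way from $W_{iv}$.

*Covering these sets.* For fixed $\omega_v$, the map

$$(W_i)_i\mapsto\Big(\min_{y\in\Sigma}\{\phi_{iv}(z,y,\omega_v)+W_i(y)\}\Big)_{i,z}$$

is nonexpansive in the maximum norm. Thus a cover of $\mathcal Q_v$ by $K$ balls of radius $\rho$ gives a cover of $\mathcal P_v$ by $K|\Omega'|$ balls of radius $\rho+\gamma$. Also, $\mathcal Q_v\subset\sum_u\pi_{u|v}\mathcal P_u$ unless $v$ is at the last stage of its block.

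Apply Proposition 1 inductively. If $v$ lies $j$ stages above the last stage of its block, then $\mathcal Q_v$ is covered by at most $e^{H_j}$ balls of radius $4j\gamma$, where

$$H_0=0,\qquad H_{j+1}=r(H_j+\ln|\Omega'|)+\ln\big(1+M\log_2(1+b/\gamma)\big). \tag{9}$$

Fix such a cover at every node.

*Approximate responses.* Given $\omega$, choose at each $v$ a center $(\tilde W_{iv})_i$ within $4\ell\gamma$ of the true array. Going down the tree, let $\tilde x_{iv}(\omega)$ be the first minimizer, in a fixed ordering of $\Sigma$, of

$$y\mapsto\phi_{iv}(\tilde x_{iv^-},y,\omega_v)+\tilde W_{iv}(y).$$

Then

$$\phi_{iv}(\tilde x_{iv^-},\tilde x_{iv},\omega_v)+W_{iv}(\tilde x_{iv})-V_{iv}(\tilde x_{iv^-})\le\gamma+8\ell\gamma\le9\ell\gamma .$$

The average $\langle\cdot\rangle$ of the left side telescopes to $\tilde J_i(\tilde x_i,\omega)-\min\tilde J_i(\cdot,\omega)$. By (6),

$$\langle\|\tilde x_{iv}(\omega)-x_{iv}(\omega)\|\rangle\le\sqrt{18\ell\gamma/\mu}. \tag{10}$$

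For a fixed $v$, the tuple $(\tilde x_{iv}(\omega))_{i\le m}$ is determined by the signals and centers on the path from the root of its block to $v$. So it takes at most $K$ values, where $\ln K=\ell(\ln|\Omega'|+H_{\ell-1})$.

Both $\ln|\Sigma|$ and $\ln|\Omega'|$ are at most $R^{O(1)}$, and $r\le R^{O(1)}\ln m$. Hence (9) gives $\ln K\le(R^{O(1)}\ln m)^\ell$. For $m=\lceil R^{c\ell}\rceil$ we have $\ln m\le cR^{O(1)}\le R^{O(1)+\log_2c}$. Consequently

$$\frac{\ln K}m\le R^{(O(1)+\log_2c-c)\ell}.$$

For a large enough absolute constant $c$, the right side of (4) is at most $\varepsilon/200$.

*Conclusion.* Round an arbitrary signal to $\Omega'$, and pass to the approximate responses. By (7) and (10), the average in (8) changes by at most $6\sqrt{\ell\gamma/\mu}\le\varepsilon/500$. Now move the supremum inside $\langle\cdot\rangle$ and apply (4) at each node. The result is at most $\varepsilon/500+\varepsilon/200$, which proves (8). □

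### 3.3 Decomposition across the nodes

It remains to minimize $\hat\Psi$ globally. The first-order conditions of the sampled followers link a node only to its parent and its children. Indeed, the partial gradient of $\tilde J_i$ in $x_{iv}$ is $(\pi_v/T)\,d_{iv}$, where

$$d_{iv}=\nabla_y\phi_{iv}(x_{iv^-},x_{iv},\omega_v)+\sum_u\pi_{u|v}g_{iu},\qquad g_{iu}=\nabla_z\phi_{iu}(x_{iv},x_{iu},\omega_u). \tag{11}$$

Define $\operatorname{gap}_{iv}=\max_{y\in X}d_{iv}^\top(x_{iv}-y)$. All gaps vanish at $x_i(\omega)$. Conversely, by convexity, a plan whose gaps are at most $s$ minimizes $\tilde J_i(\cdot,\omega)$ up to $s$.

Put $\theta=\mu\varepsilon^2/10^4$ and $\zeta=\mu\theta/(15L)$, and let $\Sigma'$ be a $\zeta$-net of $X$. A *label* of $v$ is a tuple $(\omega_v,x_{1v},\dots,x_{mv})\in\Omega\times(\Sigma')^m$. The vector $g_u=(g_{iu})_i\in[-L,L]^{mn}$ depends only on the labels of $u$ and of its parent.

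**Algorithm 3** (Sampling decomposition).

**Input and initialization.** Given $\varepsilon$, set the parameters as above, with $m$ from Theorem 2.

**Step 1: Sampling.** Draw $a_1,\dots,a_m$.

**Step 2: Backward Pass.** For each node $v$, children first, and each label $s$ of $v$, do the following.

**Step 2.1: Merging.** For each child $u$, list the items $(g_u(s,s'),C_u(s,s'))$ over the labels $s'$ with $C_u(s,s')<\infty$. Merge these lists by Proposition 2, with weights $\pi_{u|v}$ and $\tau=\theta/\sqrt n$. The result is empty if one of the lists is. At a leaf, it is the single item $(0,0)$.

**Step 2.2: Testing.** For each label $s^-$ of the parent (a dummy label at the root), retain the merged items $(g,c)$ for which $\operatorname{gap}_{iv}\le3\theta$ for all $i$, when $g$ is used as the sum in (11). Set $C_v(s^-,s)$ equal to $F_v(p_v,\frac1m\sum_ix_{iv})$ plus the least retained $c$, or to $+\infty$ if no item is retained.

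**Step 3: Forward Pass.** Choose a root label of least cost. Follow the stored selections to label the whole tree, and return the resulting signal $\omega=(p,\lambda)$.

**Theorem 4** (Global guarantee for Algorithm 3). *Let Assumption 1 hold and $\varepsilon\in(0,1/2]$. Algorithm 3 inspects at most $(nL/\varepsilon)^{O(\ell)}$ followers and performs at most*

$$N\exp\big((nL/\varepsilon)^{O(\ell)}\big)$$

*operations, where $\ell=\min\{T,\lceil200L/\varepsilon^2\rceil\}$. For every $a\in\mathcal A$, the plan $x_a(\omega)$ is $\varepsilon$-optimal at $p$. With probability at least $9/10$,*

$$\Phi(p,x(\omega))\le\Phi^*_{\varepsilon^2/100}+\varepsilon\le\Phi^*+\varepsilon .$$

*Proof* Let $\omega^\circ$ minimize $\hat\Psi$ over grid signals. Round the plans $x_i(\omega^\circ)$ to $\Sigma'$, obtaining labels $s_v^\circ$. Rounding changes $d_{iv}$ by at most $6\zeta/\mu$, and $\|d_{iv}\|\le3L$. So the gaps of this labeling are at most $3L\zeta+12\zeta/\mu\le\theta$.

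We claim that $C_v(s^\circ_{v^-},s^\circ_v)$ is at most the conditional expected sum of the leader's costs for this labeling on the subtree of $v$. Assume this for the children of $v$. Their labels $s_u^\circ$ then form a selection in Step 2.1. Proposition 2 provides a selection of no greater cost that changes each $d_{iv}$ by at most $\theta$. Since $X$ has diameter at most 2, it passes the test of Step 2.2. This proves the claim.

The returned labeling therefore has average cost at most $\hat\Psi(\omega^\circ)+\zeta$. Merged items carry their exact values, so all its gaps are at most $3\theta$. By (6), its plans are within $\sqrt{6\theta/\mu}\le\varepsilon/40$ of the plans $x_i(\omega)$ on average. Thus

$$\hat\Psi(\omega)\le\hat\Psi(\omega^\circ)+\varepsilon/4 .$$

By Theorem 2 and Markov's inequality, $\sup|\hat\Psi-\Psi|\le\varepsilon/5$ with probability at least $9/10$. In that event Proposition 3 gives

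$$\Psi(\omega)\le\Phi^*_\eta+\frac\varepsilon4+\frac\varepsilon4+\frac{2\varepsilon}5\le\Phi^*_\eta+\varepsilon .$$

The same proposition gives the $\varepsilon$-optimality of all plans.

There are $R^{O(mn)}$ labels. By Proposition 2, a node with $k$ children takes $(k+1)(mR)^{O(mn)}$ operations. Summing over the nodes gives the bound on the work. □

The theorem extends to exact responses and to equilibrium constraints.

**Corollary 1** *Let Assumption 1 hold. Each of the following conclusions holds with probability at least $9/10$.*

(i) *Suppose each $J_a(\cdot,p)$ is strongly convex with modulus $\varsigma$ for the norm $\langle\|x_v\|^2\rangle^{1/2}$. Then the exact responses to the returned prices cost the leader at most $\Phi^*+\varepsilon+\sqrt{2\varepsilon/\varsigma}$.*

(ii) *Add to (2) constraints $G_v(p_v,\bar x_v)=0$, with each $G_v$ 1-Lipschitz. Suppose the resulting problem is feasible, with value $\Phi^G$. Run Algorithm 3 with costs $(\varepsilon F_v+4\|G_v\|)/5$ and accuracy $\varepsilon^2/5$. Then all plans are $\varepsilon$-optimal, $\Phi\le\Phi^G+\varepsilon$, and $\langle\|G_v\|\rangle\le\varepsilon$.*

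*Proof* Item (i) follows from the analogue of (6) for $J_a$. In (ii), Theorem 4 gives $\varepsilon\Phi+4\langle\|G_v\|\rangle\le\varepsilon\Phi^G+\varepsilon^2$. Moreover $\Phi^G-\Phi\le3$, because $\Pi\times X$ has diameter less than 3. □

With market clearing as the constraint, (ii) approximates the best equilibrium for any Lipschitz criterion. If part of $p_v$ is constrained to equal $\bar x_v$, it also covers followers whose costs depend on the mean decision, which they take as given.

## 4 The dependence on the horizon

Sampling *scenarios* in a multistage program leads to bounds that are exponential in $T$ [27]. An exponential dependence also occurs in finite-population approximations of mean-field games, through the interaction of the players [29]. In (2) the entire tree is known and the followers do not interact, so one might hope for a better bound.

The obstruction is that prices can encode $2^{T-1}$ bits in such a way that a follower can profit from any one of them. The construction uses the sum-check protocol [21]. It was also suggested by the recursive lower bound for edit distance in [4]. The exponential time hypothesis (ETH) states that 3-SAT on $K$ variables has no $2^{o(K)}$ algorithm [16].

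**Theorem 5** *There is $c>0$ with the following property. For each $T\ge2$ there is a family of games satisfying Assumption 1, with $n=O(T^2)$, $L=O(T)$ and $N=2^{O(T\log T)}$, whose followers solve linear programs, such that for $\varepsilon=c/T^2$:*

(i) *Any algorithm that finds the prices of an $\varepsilon$-solution with probability greater than $1/2$ must, in the worst case, inspect more than $2^{T-2}$ followers.*

(ii) *Under ETH, no deterministic algorithm finds such prices in time $2^{2^{o(T)}}(N+|\mathcal A|)^{O(1)}$. The randomized version of ETH excludes randomized algorithms as well.*

For these parameters, Theorem 4 uses $2^{O(T\log T)}$ followers and $2^{2^{O(T\log T)}}$ operations.

*Proof* *The game.* Let $t=T-1$, and let $\mathbb F$ be a field of prime order $Q\in[3t,6t]$. The nodes are the strings over $\mathbb F$ of length at most $t$, with uniform branching. Let $\Pi$ be the simplex of distributions on $\mathbb F$. Let $X$ be the simplex of distributions on pairs $(i,g)$, where $i\in\{1,2,3\}$ and $g:\mathbb F\to\mathbb F$ is affine. Thus $n=3Q^2$.

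Take a 3-CNF formula whose variables are indexed by $\{0,1\}^t$. Create one follower for each clause, with equal weights. Suppose the $i$-th literal of the clause says that variable $\xi^i$ has value $b^i\in\{0,1\}$, and put $\xi^i_{t+1}=0$. At a node $v$ of length $j$, we say that the pair $(i,g)$ *asserts* $(i,g(\xi^i_{j+1}))$ and *passes* $(i,g(r))$ to the child $vr$. A decision $x_v$ induces distributions $I_v$ of the asserted pair and $O_{v,r}$ of the passed pair. Both are linear in $x_v$.

The follower's cost consists of penalties minus a reward.

- At the root, the penalty is twice the mass of $I_v$ outside $\{(i,b^i):i\le3\}$.
- At a node $vr$, the penalty is $\|I_{vr}-O_{v,r}\|_1$.
- At a leaf, the reward is $\varrho(p_v,x_v)=\sum_{(i,g)}x_v(i,g)\,p_v(g(0))$.

The leader has $F_v=-\varrho(p_v,\bar x_v)/(2\sqrt n)$ at the leaves and $F_v=0$ elsewhere. Assumption 1 holds with $L=3\sqrt n$.

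*Satisfiable formulas.* Let $P:\mathbb F^t\to\mathbb F$ be the multilinear extension of a satisfying assignment. At each leaf $v$, let $p_v$ be the point mass at $P(v)$. A follower picks a true literal $i$. At an inner node $v$ of length $j$ it uses $g(r)=P(v,r,\xi^i_{j+2},\dots,\xi^i_t)$, and at a leaf it uses the constant $P(v)$. It pays no penalty and earns reward 1. Hence $\Phi^*=-1/(2T\sqrt n)$.

*Decoding arbitrary prices.* Fix $p$ and a variable $\xi$. For $\alpha\in\mathbb F$, put $h_v^\xi(\alpha)=p_v(\alpha)$ at the leaves. At an inner node of length $j$, put

$$h^\xi_v(\alpha)=\max\Big\{\frac1Q\sum_rh^\xi_{vr}(g(r)):\ g\text{ affine},\ g(\xi_{j+1})=\alpha\Big\}.$$

These numbers lie in $[0,1]$. Distinct affine functions agree at no more than one point. So backward induction gives

$$h_v^\xi(\alpha)+h_v^\xi(\alpha')\le1+(t-j)/Q\qquad\text{for }\alpha\ne\alpha' .$$

Assign to $\xi$ the value in $\{0,1\}$ with the larger $h^\xi_{\rm root}$. The other value has $h^\xi_{\rm root}\le2/3$. Thus $\nu_a:=\max_ih^{\xi^i}_{\rm root}(b^i)$ is at most $2/3$ whenever this assignment violates clause $a$.

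Consider any plan of follower $a$, with expected reward $\mathsf R_a$ and total expected penalty $\mathsf P_a$. Let $Z_v$ be the mean of $h_v^{\xi^i}(\alpha)$ when $(i,\alpha)$ has law $I_v$. At a leaf, $Z_v$ is the reward. At an inner node,

$$Z_v\ge\frac1Q\sum_r\Big(Z_{vr}-\frac12\|I_{vr}-O_{v,r}\|_1\Big).$$

At the root, $Z_v$ is at most $\nu_a$ plus half the root penalty. It follows that $\mathsf R_a\le\nu_a+\mathsf P_a/2$.

Choosing the maximizers in the recursion earns $\nu_a$ with no penalty. An $\varepsilon$-optimal plan therefore has $\mathsf R_a-\mathsf P_a\ge\nu_a-T\varepsilon$. The two inequalities give $\mathsf P_a\le2T\varepsilon$ and $\mathsf R_a\le\nu_a+T\varepsilon$.

Now take an $\varepsilon$-solution for a satisfiable formula. The mean of $\mathsf R_a$ is at least $1-2T\sqrt n\,\varepsilon$, so the mean of $\nu_a$ is at least $1-3T\sqrt n\,\varepsilon$. The decoded assignment, which depends only on $p$, violates at most a fraction $9T\sqrt n\,\varepsilon$ of the clauses. For small $c$, this fraction is at most $1/10$.

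*Item (i).* For each variable, use one clause that repeats a single literal with a uniformly random sign. If at most half of the followers are inspected, the remaining signs are uniform and independent of the output. With probability at least $1/2$, the decoded assignment then violates at least a quarter of all clauses.

*Item (ii).* Given a satisfiable 3-CNF formula, it is NP-hard to satisfy $9/10$ of its clauses [13]. For $K$ variables, take $t=\lceil\log_2K\rceil$. Building the game and decoding take time $2^{O(t\log t)}$. An algorithm as in (ii) would thus solve this problem in time $2^{K^{o(1)}}$, contrary to ETH. □

## 5 Stochastic Walrasian equilibrium

### 5.1 Global minimization of the clearing

The model of [6, Sect. 5.1] has $q$ goods, $k$ production activities and $S$ equally likely scenarios. Agent $a$ chooses activity levels $z\ge0$ and consumptions $c^0,\dots,c^S\ge0$. Its net purchases are

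$$y^0=c^0+B_a^0z-e_a^0,\qquad y^s=c^s-B_a^sz-e_a^s\quad(s\ge1), \tag{12}$$

and it solves

$$\max\Big\{U_a^0(c^0)+\frac1S\sum_{s\ge1}U_a^s(c^s):\ (p^s)^\top y^s=0\text{ for all }s\ge0\Big\}. \tag{13}$$

Each utility has the CES form $\big(\sum_j\gamma_j^{1/b}c_j^{(b-1)/b}\big)^{b/(b-1)}$, with parameters that depend on $a$ and $s$. The leader minimizes the *clearing* $\|\bar y^0\|^2+\frac1S\sum_{s\ge1}\|\bar y^s\|^2$.

For $\kappa\ge q$, we call the economy *$\kappa$-bounded* if:

- all entries of $e_a^s$ and $B_a^s$ lie in $[0,\kappa]$;
- each column of $B_a^0$ has an entry of at least $1/\kappa$;
- $\gamma_j$, $b$ and $|b-1|$ lie in $[1/\kappa,\kappa]$.

As in [6, Theorem 8], prices are restricted to a compact set. We take $\Pi=\{p:\sum_jp_j=1,\ p_j\ge1/\kappa\}$. An *$\varepsilon$-equilibrium* consists of prices in $\Pi$ and feasible plans, $\varepsilon$-optimal in (13), with clearing at most $\varepsilon$. Constants in this section may depend on $q$, $k$ and $\kappa$.

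**Theorem 6** *Fix $q$, $k$ and $\kappa$, and let $\varepsilon\in(0,1/2]$. For $\kappa$-bounded economies there is an algorithm that inspects $\varepsilon^{-O(1)}$ agents and performs $S\exp(\varepsilon^{-O(1)})$ operations. It returns prices in $\Pi$, and a rule by which each agent computes a feasible $\varepsilon$-optimal plan from its own data. With probability at least $9/10$, the clearing exceeds its minimum over prices in $\Pi$ and optimal plans by at most $\varepsilon$. In that event, the result is an $\varepsilon$-equilibrium whenever an equilibrium with prices in $\Pi$ exists.*

*Proof* Every good and every activity has a unit cost bounded below. So all feasible triples $(c,z,y)$ lie in a fixed box $X$, which we take to enforce $c,z\ge0$. Use such a triple as the decision at each node of the two-stage tree, ignoring $z$ at the leaves. Constant rescalings put $X$ in $\mathbb B$ and make $F_v$, a multiple of $\|\bar y_v\|^2$, 1-Lipschitz. We apply Theorem 4 with accuracy $\varepsilon'$, a small constant multiple of $\varepsilon$.

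On bounded sets, the utilities have a common Hölder modulus. Replace $U(c)$ by $U(c+\chi\mathbf 1)$, with $\chi=\varepsilon^{O(1)}$ small enough that the change is at most $\varepsilon'^2/200$. By concavity, the new utilities have a Lipschitz constant $L_0=O(1/\chi)$. Optimal plans for (13) are $\varepsilon'^2/100$-optimal for the modified problem, in the normalization (1).

Let $r_v$ be the norm of the residual of (12) and of the budget equation at $v$. It is convex in the decisions and Lipschitz in all its arguments. Any plan $x$ can be repaired as follows.

1. If the first-stage budget is exceeded, scale $(c^0,z)$ down. If it is slack, add a multiple of $\mathbf 1$ to $c^0$.
2. With the new $z$, adjust each $c^s$ in the same way.
3. Recompute $y$ from (12).

Since unit costs are bounded below, this gives a feasible plan $x'$ with $\langle\|x_v-x'_v\|\rangle\le H\langle r_v\rangle$ for a constant $H$.

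Let $f_{av}$ be minus the modified utility plus $H(L_0+1)r_v$. Then

$$J_a(x,p)\ge J_a(x',p)+\langle\|x_v-x'_v\|\rangle .$$

So the penalty is exact. Moreover, repairing an $\varepsilon'$-optimal plan keeps it $\varepsilon'$-optimal and moves it by at most $\varepsilon'$ on average.

Theorem 4 applies with $T=2$ and $L=\varepsilon^{-O(1)}$. Its benchmark $\Phi^*_{\varepsilon'^2/100}$ is at most the rescaled minimum clearing of the original economy. The rule for agent $a$ is to repair $x_a(\omega)$. All resulting errors are $O(\varepsilon')$. □

### 5.2 Hardness of high accuracy

We use the threshold games of [22]. An instance is a digraph without loops. A $\tau$-solution is a vector $z$ with entries in $[0,1]$, indexed by the vertices, such that

$$\sum_{j\to i}z_j>\tfrac12+\tau\ \Rightarrow\ z_i\le\tau,\qquad \sum_{j\to i}z_j<\tfrac12-\tau\ \Rightarrow\ z_i\ge1-\tau .$$

For some constant $\tau>0$, finding one is PPAD-hard on digraphs of bounded degree [10].

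**Theorem 7** *There is a constant $\kappa$ such that finding an $S^{-8}$-equilibrium is PPAD-hard for $\kappa$-bounded economies with two goods, one activity and $|\mathcal A|=S$. This holds even if all elasticities equal $1/2$ and an equilibrium with prices in $\Pi$ exists.*

*Proof* Let the digraph have vertices $1,\dots,K$ and out-degrees $d_i$. Adding isolated vertices, we may assume that $K$ is large. Put $S=|\mathcal A|=2K$, and let $\beta>0$ be a small constant.

All endowments, and all inputs $B_a^0$, equal $(1,1)$. Hence the feasible activity levels are $z\in[0,1]$. The utilities are $U_a^s=\alpha_a^sU$, where $U(c)=(c_1^{-1}+c_2^{-1})^{-1}$. Outputs are zero and $\alpha_a^s=1$, with the following exceptions for each agent $i\le K$:

- $B_i^i=(\beta,0)$;
- $B_i^j=(1,0)$ and $\alpha_i^j=\beta^2$, for each arc $i\to j$;
- $B_i^s=(1,1)$ for $s>K$;
- $\alpha_i^0=\frac12+\frac1{2S}\big(\beta+\beta^2d_i-\frac\beta{2S}\big)$.

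At a price $p$, optimal bundles are proportional to $(p_1^{-1/2},p_2^{-1/2})$, and one unit of income yields $U=\psi(p):=(\sqrt{p_1}+\sqrt{p_2})^{-2}$. With optimal bundles, the objective of agent $a$ is affine in $z$, with slope

$$D_a=-\alpha_a^0\psi(p^0)+\frac1S\sum_{s\ge1}\alpha_a^s\,\psi(p^s)\,(p^s)^\top B_a^s .$$

Agents $a>K$ have $D_a\le-1/2$. In a scenario $1\le s\le K$, the mean supply is $(1+t_s,1)$, where

$$St_s=\beta z_s+\sum_{j\to s}z_j .$$

In the other scenarios and in the first stage, the two goods are available for consumption in equal amounts. We put $t_s=0$ there.

The markets clear when $\sqrt{p_2^s/p_1^s}=1+t_s$. These prices are at least $1/5$ and are continuous in $z$. Kakutani's theorem, applied to the best activity levels, gives an equilibrium with prices in $\Pi$ once $\kappa\ge5$.

Now consider an $\varepsilon$-equilibrium with $\varepsilon=S^{-8}$. The agents $a>K$ have $z_a=O(\varepsilon)$, so all mean supplies are bounded away from zero. For prices in $\Pi$ and bounded incomes, $U$ decreases at least quadratically along a budget line away from its maximizer. Each bundle is therefore within $O(\sqrt{S\varepsilon})$ of the optimal ray. Each market also clears within $\sqrt{S\varepsilon}$. Hence

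$$\sqrt{p_2^s/p_1^s}=1+t_s+O(S^{-7/2})\qquad\text{for all }s .$$

For $s=0$ and $s>K$, this gives $\psi(p^s)=\frac12+O(S^{-7/2})$. For $1\le s\le K$ we have $t_s=O(1/S)$, and so

$$\psi(p^s)p_1^s=(2+t_s)^{-2}+O(S^{-7/2})=\tfrac14(1-t_s)+O(S^{-2}).$$

Substitute these into $D_i$. The choice of $\alpha_i^0$ and the bound on the degrees give

$$4S^2D_i=\beta\Big(\frac12-\sum_{j\to i}z_j\Big)+O(\beta^2)+O(1/S),$$

where the constant in $O(\beta^2)$ depends only on the degrees.

Choose $\beta$ small relative to $\tau$, then $\kappa$ large, then $K$ large. If $\sum_{j\to i}z_j>\frac12+\tau$, we get $D_i\le-\beta\tau/(8S^2)$, so $z_i=O(S^2\varepsilon)\le\tau$. The opposite case is symmetric. Thus $(z_i)_{i\le K}$ is a $\tau$-solution. □

## 6 Concluding remarks

We close with comments on the scope of the results, on risk, and on what remains open.

Algorithm 3 is a complexity result, and its constants are far too large for implementation. Theorem 2 does not depend on that algorithm. It justifies applying any method, including a local one, to the regularized problem of a sample of followers.

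Several restrictions should be kept in mind. The leader sees the followers only through their mean decision, and the tree is given explicitly. Errors are averaged over stages and scenarios, so a small set of nodes may be served poorly. The leader's guarantee refers to the announced tie-breaking rule, except in Corollary 1(i). Hard constraints linking stages must be represented by exact penalties, as in Theorem 6. If the required penalty grows with $T$, then so does $L$, and the sample size is no longer independent of the horizon.

Risk aversion, raised in [6, Sect. 6], fits the model in a standard case. Suppose a two-stage follower evaluates its bounded recourse cost $f$ by the conditional value-at-risk with tail probability $\alpha$. By the formula $\min_t\{t+\mathbb E(f-t)_+/\alpha\}$ of [25], it suffices to add $t$ to the first-stage decision. The Lipschitz constant then grows in proportion to $1/\alpha$, and different followers may use different levels $\alpha$.

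Finally, the games in Theorem 5 have dimension $O(T^2)$ per node. We do not know whether, for fixed $n$ and $L$, a number of followers polynomial in $1/\varepsilon$ suffices for all horizons.
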